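\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Partial-fraction Expansion Beyond the Lossless Case:\\ Sharp Bounds on the Number of Negative Imaginary Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the partial-fraction expansion of lossless negative imaginary systems extends to systems with loss. Let $G$ be a scalar stable negative imaginary transfer function of relative degree two that is not a finite sum of damped modes with positive gains. First, the least number of such modes that approximate $G$ within $\eps$ in the $H_\infty$ norm is shown to have exact order $\eps^{-\theta}\log(1/\eps)$, where $\theta\in[0,1]$ is read off from the zeros of $\im G(j\omega)$. Second, if $G$ dissipates no energy at some positive frequency, then $\theta=1$ and the leading constant is found explicitly. Third, for stable negative imaginary transfer matrices of any size, $\eps^{-1}\log(1/\eps)$ is shown to be the exact worst-case order when arbitrary stable negative imaginary terms of degree at most two are allowed. This order is already attained by two masses and one damper.
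\end{abstract}

\section{Introduction}

A lossless linear network can be taken apart into independent resonators, each of which is itself lossless. For one-port impedances this is Foster's theorem \cite{foster}. For a flexible structure with a collocated force actuator and position sensor, the relevant form of passivity is the negative imaginary (NI) property \cite{lanzon}. Lossless NI systems were introduced in \cite{xiong}. Liu and Chen \cite{liu} gave a partial-fraction expansion for them, allowing poles at zero and infinity. In the scalar case, every other pair of poles contributes a term $T/(s^2+k)$ with $T,k>0$.

The usual model of a structure with loss inserts damping into each of these terms:
\begin{equation}\label{eq:modal}
H(s)=H_0+\sum_{i=1}^N\frac{T_i}{s^2+c_is+k_i},\qquad T_i,c_i,k_i>0.
\end{equation}
Such a model is NI term by term. However, the equations of a damped structure decouple only under a restrictive condition \cite{caughey}, and the partial fractions of an NI function need not be NI. The expansion of \cite{liu} therefore extends in this form only as an approximation, and the question is how many terms it needs.

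Related approximations have been studied in several settings. Dissipative systems were approximated by lossless ones on finite time intervals in \cite{sandberg}. Convergence guarantees for independent damped modes of a quantum bath were given in \cite{trivedi}. The least number of modes for the particular spectrum $1/|\omega|$ on a finite band was found in \cite{xiang}. Real zeros and fast decay of a spectral density were identified in \cite{zeros} as obstructions to damping every mode of a realization. To our knowledge, matching bounds on the length of \eqref{eq:modal} for a general rational target have not been obtained.

In this paper, we find the exact order of this length for every scalar stable NI function of relative degree two. Unless the function is itself a finite sum of modes, accuracy $\eps$ requires a number of modes of order $\eps^{-\theta}\log(1/\eps)$, with $\theta$ given in \eqref{eq:theta}. If the loss $\rho(\omega)=-\im G(j\omega)$ has exactly one positive zero $\omega_1$, the least number is asymptotic to
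\[
\frac{2\omega_1}{\pi^2}\left(\int_0^\infty\frac{\sqrt{x\rho(x)}}{|x^2-\omega_1^2|}\,dx\right)^{2}\frac{\log(1/\eps)}{\eps}.
\]
The lower bounds hold for all choices of gains, frequencies and damping coefficients. The reason is that every mode dissipates at $\omega_1$, so the modes must be narrow, and many narrow modes are needed to produce a smooth response.

Section \ref{sec:pre} gives the definitions and preliminary lemmas. Section \ref{sec:relation} relates the damping of an expansion to its length. The main theorems and three examples are in Section \ref{sec:main}, and conclusions are in Section \ref{sec:conc}.

\textit{Notation:} Transfer matrices are square and real-rational. Stable means proper with all poles in $\re s<0$, degree means McMillan degree, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. The letter $C$ denotes positive constants that may depend on $G$ and on other fixed data, but not on $\eps$ or the approximant. We write $X\asymp Y$ if $Y/C\le X\le CY$. Unless stated otherwise, limits are taken as $\eps\to0$.

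\section{Preliminary results}\label{sec:pre}

\subsection{Negative imaginary systems and their expansions}

\begin{definition}\cite{lanzon}
A stable transfer matrix $G$ is NI if $j[G(j\omega)-G^*(j\omega)]\ge0$ for all $\omega>0$.
\end{definition}

Let $G$ be a nonconstant scalar stable NI function. Its \emph{loss} $\rho(\omega)=-\im G(j\omega)$ is an odd rational function, nonnegative for $\omega>0$. It is not identically zero, since otherwise $G(s)=G(-s)$ would have no poles. The zeros of $\rho$ in $(0,\infty)$ have even order and are called the \emph{lossless frequencies} of $G$.

There are odd positive integers $n_0,n_\infty$ such that $\rho(\omega)\asymp\omega^{n_0}$ as $\omega\to0^+$ and $\rho(\omega)\asymp\omega^{-n_\infty}$ as $\omega\to\infty$. If $G$ has relative degree two, then $n_\infty\ge3$. Define
\begin{equation}\label{eq:theta}
\theta=\begin{cases}1,\quad\text{if $G$ has a lossless frequency,}\\[2pt]
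\max\{1-1/n_0,\ 1-3/n_\infty\},\quad\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}
A \emph{mode} is a function $T/(s^2+cs+k)$ with $T,c,k>0$; overdamping is allowed.
\begin{enumerate}
\item For scalar $G$, $N_G(\eps)$ is the least $N$ such that $\|G-H\|_\infty\le\eps$ for some $H$ of the form \eqref{eq:modal} with $H_0$ real.
\item For $G$ of any size, $M_G(\eps)$ is the least number of stable NI transfer matrices of degree at most two whose sum $H$ satisfies $\|G-H\|_\infty\le\eps$.
\end{enumerate}
\end{definition}

\begin{remark}
For matrices, the wider class of terms in 2) has a counterpart in the lossless case. The expansion in \cite{liu} should retain the numerators $sQ_i+T_i$ with $Q_i$ skew-symmetric, as the lossless NI matrix $\frac{1}{s^2+1}\left(\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right)$ shows. The scalar expansion is unaffected.
\end{remark}

A sum of scalar stable functions of degree at most two can be written as
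\begin{equation}\label{eq:sum}
H=H_0+\sum_{i=1}^NH_i,\qquad H_i(s)=\frac{a_is+b_i}{q_i(s)},
\end{equation}
where $q_i=s^2+c_is+k_i$ and $c_i,k_i>0$. With $\alpha_i=b_ic_i-a_ik_i$,
\begin{equation}\label{eq:odd}
H_i(s)-H_i(-s)=\frac{-2s(\alpha_i-a_is^2)}{q_i(s)q_i(-s)}.
\end{equation}
Thus $H_i$ is NI if and only if $a_i\ge0$ and $\alpha_i\ge0$, which we assume from now on. Modes have $a_i=0$. Put
\[
\Lambda(H)=\sum_i\frac{\alpha_i+a_i}{(1+c_i+k_i)^2}.
\]

\begin{lemma}\label{lem:budget}
Let $G$ be a nonconstant scalar stable NI function, and let $H$ in \eqref{eq:sum} satisfy $\|G-H\|_\infty\le\eps<1$. If all $H_i$ are modes, or if $G$ has a lossless frequency, then $\Lambda(H)\le C\eps^\theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:odd}, for every $\omega>0$,
\begin{equation}\label{eq:budget}
\sum_i\frac{\omega(\alpha_i+a_i\omega^2)}{|q_i(j\omega)|^2}\le\rho(\omega)+\eps.
\end{equation}
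Also, $|q_i(j\omega)|\le(1+c_i+k_i)(1+\omega^2)$. If there is a lossless frequency, evaluate \eqref{eq:budget} there. Otherwise all $a_i=0$, so $\Lambda(H)\le(\rho(\omega)+\eps)(1+\omega^2)^2/\omega$. Take $\omega=\eps^{1/n_0}$ and $\omega=\eps^{-1/n_\infty}$.
\end{proof}

\subsection{An area inequality and a quadrature estimate}

Points of the left half-plane are written as $s=-y+jx$ with $y>0$. The next lemma uses the standard device of truncating a potential.

\begin{lemma}\label{lem:area}
For finitely many points $p_i=-h_i+jx_i$ with $h_i>0$ and weights $t_i\ge0$, let
\begin{equation}\label{eq:V}
V(s)=\sum_it_i\log\left|\frac{s+\bar p_i}{s-p_i}\right|.
\end{equation}
For $\lambda>0$, the set $\Omega=\{y>0:V>\lambda y\}$ has area $|\Omega|\le(2\pi/\lambda)\sum_it_ih_i$.
\end{lemma}
\begin{proof}
Discard zero weights. The function $V$ is nonnegative and vanishes at $y=0$. At infinity, $V=O(y/|s|^2)$ and $\nabla V=O(|s|^{-2})$. Hence $\Omega$ is bounded and $W=\min\{V,\lambda y\}$ is Lipschitz. Since $-\Delta V=2\pi\sum t_i\delta_{p_i}$, Green's formula gives
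\[
2\pi\lambda\sum_it_ih_i=\iint_{y>0}\nabla W\cdot\nabla V\ge\lambda\iint_\Omega\partial_yV.
\]
For $x\notin\{x_i\}$, we have $\int_0^\infty\partial_y(V-\lambda y)^+\,dy=0$. The right side therefore equals $\lambda^2|\Omega|$.
\end{proof}

The following estimate is classical; see \cite{trefethen}.

\begin{lemma}\label{lem:trap}
Let $F$ be $2\pi$-periodic and analytic on $|\im u|\le\beta$, with $\int_{-\pi}^{\pi}|F(u\pm j\beta)|\,du\le M$. The trapezoidal rule for $\int_{-\pi}^\pi F$ with $2N$ equally spaced nodes has error at most $2M/(e^{2N\beta}-1)$.
\end{lemma}
\begin{proof}
Shifting the path gives $|F_n|\le Me^{-|n|\beta}/(2\pi)$ for the Fourier coefficients. The error is at most $2\pi\sum_{k\ne0}|F_{2Nk}|$.
\end{proof}

\section{Relationship between damping and the number of terms}\label{sec:relation}

\subsection{Lower bounds}

We use a familiar estimate from rational approximation \cite{walsh}. Suppose $G$ is scalar and stable, $H$ is as in \eqref{eq:sum}, and $\|G-H\|_\infty\le\eps$. Let $B(s)=\prod_p(s-p)/(s+\bar p)$, where $p$ runs over the poles of $G-H$ with multiplicity. Then $\deg B\le2N+\deg G$, and the maximum principle gives
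\begin{equation}\label{eq:B}
|G(s)-H(s)|\le\begin{cases}\eps,&\re s\ge0,\\ \eps/|B(s)|,&\re s<0.\end{cases}
\end{equation}

Let $G$ be a nonconstant scalar stable NI function. Fix finitely many disjoint compact intervals $J_r\subset(0,\infty)$ of positive length, with $\rho_r=\min_{J_r}\rho>0$. Let $U_r$ be the set of points within a fixed small distance of $jJ_r$, so that the $U_r$ are disjoint and their closures lie in $\im s>|\re s|$. If $q_i$ has a root $p_i=-h_i+jx_i$ in some $U_r$, the residue of $H_i$ there is $a_i/2-jt_i$. Here and below,
\[
t_i=\frac{b_i-a_ih_i}{2x_i},\qquad \mu_r=\sum_{p_i\in U_r}t_ih_i.
\]
Thus $\mu_r$ measures the damping placed near $J_r$. The next lemma is the key step.

\begin{lemma}\label{lem:key}
Suppose $\theta>0$. Along a sequence $\eps\to0$, let $H$ be sums \eqref{eq:sum} with $N\le\eps^{-2}$, $\|G-H\|_\infty\le\eps$ and $\Lambda(H)\le C\eps^\theta$. Then, for small $\eps$, $0<\mu_r\le C\eps^\theta$ and
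\begin{equation}\label{eq:key}
N\ge(1-o(1))\frac{\log(1/\eps)}{2\pi^2}\sum_r\frac{\rho_r|J_r|^2}{\mu_r}.
\end{equation}
\end{lemma}
\begin{proof}
Let $p_i\in U_r$. Then $c_i=2h_i$ and $k_i=h_i^2+x_i^2\ge2h_i^2$, so $b_i\ge a_ik_i/c_i\ge a_ih_i$. Hence $t_i\ge0$. Moreover, $t_ih_i\le(\alpha_i+a_ik_i)/(4x_i)$, and $c_i$, $k_i$, $1/x_i$ are bounded. Therefore
\begin{equation}\label{eq:near}
\sum_{p_i\in U_r}(a_i+t_ih_i)\le C\Lambda(H)\le C\eps^\theta.
\end{equation}

\emph{Step 1: few terms force accuracy far into the left half-plane.} Put $L=\log(1/\eps)-\log\log(1/\eps)$. For $x>0$, let $\gamma_0(x)$ be the least $y>0$ with $|B(-y+jx)|=e^{-L}$, or $\infty$ if there is none.

We apply the length--area method \cite{ahlfors}. The function $B$ covers the unit disc $\deg B$ times, and $|B|$ is symmetric about the real axis. So the integral of $|B'/B|^2$ over $\{x>0,\ y>0,\ |B|>e^{-L}\}$ equals $\pi L\deg B$. By Cauchy--Schwarz, $\int_0^{\gamma_0(x)}|B'/B|^2dy\ge L^2/\gamma_0(x)$. With $\gamma=\min\{\gamma_0,1/L\}$, we obtain
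\begin{equation}\label{eq:length}
\sum_r\int_{J_r}\frac{dx}{\gamma(x)}\le\frac{2\pi N}{L}+CL.
\end{equation}
Since $\eps e^L\to0$ and $\gamma\le1/L\to0$, \eqref{eq:B} gives
\begin{equation}\label{eq:jump}
H(s)-H(-s)=-2j\rho(x)+o(1)
\end{equation}
uniformly for $x\in J_r$ and $0\le y\le\gamma(x)$.

\emph{Step 2: only nearby poles contribute to \eqref{eq:jump}.} Fix $r$ and such a point $s$. If $q_i$ has no root in $U_r$, then by symmetry neither has $q_i(-s)$. Each root $p$ of either polynomial then satisfies $|s-p|\ge(1+|p|)/C$, so $|q_i(\pm s)|\ge(1+c_i+k_i)/C$. By \eqref{eq:odd}, these terms contribute $O(\Lambda(H))=o(1)$ in total.

If $p_i\in U_r$, partial fractions give
\begin{align*}
H_i(s)-H_i(-s)={}&-jt_i\left[\frac1{s-p_i}-\frac1{s+\bar p_i}\right]\\
&+O\left(\frac{a_i}{|x-x_i|}+a_i+t_ih_i\right).
\end{align*}
Remove from $J_r$ the points within $\eps^3$ of some $x_i$; they have measure at most $2\eps$. On the rest, the integral of $\sum_{p_i\in U_r}a_i/|x-x_i|$ is $O(\eps^\theta\log(1/\eps))$ by \eqref{eq:near}. Hence this sum is at most $\eps^{\theta/2}$ on a subset $J_r'$ of measure $|J_r|-o(1)$.

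Let $V$ be the potential \eqref{eq:V} of the poles in $U_r$. For $x\in J_r'$ and $0\le y\le\gamma(x)$, \eqref{eq:near} and \eqref{eq:jump} now yield, uniformly,
\begin{align*}
\partial_yV&=\re\sum_{p_i\in U_r}t_i\left[\frac1{s-p_i}-\frac1{s+\bar p_i}\right]\\
&=2\rho(x)+o(1).
\end{align*}

\emph{Step 3: this accuracy requires damping.} Integrating in $y$ gives $V>(2\rho_r-o(1))y$ for $x\in J_r'$ and $0<y\le\gamma(x)$. By Lemma \ref{lem:area},
\[
0<\int_{J_r'}\gamma\,dx\le(1+o(1))\frac{\pi\mu_r}{\rho_r}.
\]
By Cauchy--Schwarz,
\[
\int_{J_r}\frac{dx}{\gamma}\ge(1-o(1))\frac{\rho_r|J_r|^2}{\pi\mu_r}.
\]
Insert this into \eqref{eq:length}. The term $CL$ is negligible because $\mu_r\le C\eps^\theta$, and \eqref{eq:key} follows.
\end{proof}

The case $\theta=0$ needs a separate argument.

\begin{lemma}\label{lem:log}
Let $G$ be a scalar stable NI function of relative degree two. If $\liminf N_G(\eps)/\log(1/\eps)=0$, then $G$ is a finite sum of modes.
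\end{lemma}
\begin{proof}
Take a sequence of approximants \eqref{eq:modal} with $N=o(\log(1/\eps))$. Let $\mathcal Q$ be the compact set of polynomials $q$ of degree at most two with nonnegative coefficients and $q(1)=1$. Write $H=H_0+\int_{\mathcal Q}d\Pi_\eps(q)/q$, where the $i$th mode has mass $T_i/(1+c_i+k_i)$. Since $|H_0|\le\eps$, the total mass tends to $G(1)$. A subsequence converges weakly to a measure $\Pi\ge0$, and
\[
G(s)=\int_{\mathcal Q}\frac{d\Pi(q)}{q(s)},\qquad s>0.
\]

Consider a closed disc $|s-s_0|\le2R$ in $\im s>0$ that contains no pole of $G$. It may meet the imaginary axis. On the circle $|s-s_0|=R'\le2R$, \eqref{eq:B} gives
\[
|G-H|\le\eps\prod_p\left(1+\frac{C}{|R'-|p-s_0||}\right).
\]
The mean over $R'\in[R,2R]$ of the logarithm of each factor is bounded independently of $p$. So $|G-H|\le\eps e^{C(N+1)}\to0$ on one of these circles. The sum of the residues of $H$ inside it, which is $-j\sum T_i/(2x_i)$, therefore tends to zero. Hence $\Pi$ vanishes on the relatively open set of $q$ with a root in $|s-s_0|<R$. It follows that the polynomials with nonreal roots contribute only finitely many modes, located at poles of $G$.

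The remainder $G_1$ is rational and satisfies $0\le G_1\le G$ for $s>0$. As $G$ is bounded at zero and is $O(s^{-2})$ at infinity, $\Pi$ gives no mass to $q(0)=0$ or to $\deg q<2$. The identity
\[
\frac1{(s+p)(s+p')}=\int_0^1\frac{dt}{(s+tp+(1-t)p')^2}
\]
then shows that $G_1(s)=\int_0^\infty(s+x)^{-2}d\nu(x)$ for some measure $\nu\ge0$.

A primitive of $G_1$ in the upper half-plane has constant imaginary part on each real interval free of poles. By Stieltjes inversion, $\nu$ consists of finitely many atoms and a step density with finitely many steps. The density vanishes near zero and infinity because of the bounds on $G_1$. Each atom and each nonzero step gives one mode.
\end{proof}

\subsection{Construction of sums of modes}

The upper bounds combine Robertson's representation of typically real functions \cite{robertson} with predistortion, an idea from filter synthesis \cite{darlington}. For a scalar stable $X(s)=O(s^{-2})$, put
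\[
w=\frac{1-s}{1+s},\qquad \hat X(w)=(1-s^2)X(s).
\]
Then $\hat X$ is analytic on $|w|\le1$, has real Taylor coefficients, and vanishes at $0$. On the unit circle, $|X|=|\hat X|\,|1+w|^2/4\le|\hat X|$. If $G$ has relative degree two, then
\begin{equation}\label{eq:phi0}
\varphi_0(\tau):=\im\hat G(e^{j\tau})=(1+x^2)\rho(x),\quad x=\tan\frac\tau2.
\end{equation}

For real-analytic $2\pi$-periodic functions $\varphi$ and $h$, with $\varphi$ odd and $h\ge0$ even, define
\begin{equation}\label{eq:S}
\mathcal S[\varphi,h](w)=\frac j\pi\int_{-\pi}^{\pi}\frac{w\,\varphi(\tau)}{e^{j\tau+h(\tau)}-w}\,d\tau.
\end{equation}
Its $n$th Taylor coefficient is $\frac1\pi\int_{-\pi}^\pi\varphi e^{-nh}\sin n\tau\,d\tau$. Hence, if $h$ is constant and $f$ is analytic on $|w|\le e^h$ with real coefficients and $f(0)=0$, then
\begin{equation}\label{eq:repr}
\mathcal S[\im f(e^{h+j\tau}),h]=f.
\end{equation}

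\begin{lemma}\label{lem:modes}
Suppose $h>0$, and $\varphi\ge0$ on $[0,\pi]$. Let $\psi$ be odd, increasing and analytic, with $\psi(u+2\pi)=\psi(u)+2\pi$. Substitute $\tau=\psi(u)$ in \eqref{eq:S} and apply the trapezoidal rule at $u=k\pi/N$, $-N<k\le N$. The result is $\hat H$ for a sum $H$ of fewer than $N$ modes.
\end{lemma}
\begin{proof}
The nodes $0$ and $\pi$ contribute nothing. With $\zeta=e^{-h(\tau)}\in(0,1)$, each pair $\pm\tau$ contributes a nonnegative multiple of $w/(1-2\zeta w\cos\tau+\zeta^2w^2)$. Dividing this function by $1-s^2$ gives the mode
\[
\frac1{|1+\zeta e^{j\tau}|^2s^2+2(1-\zeta^2)s+|1-\zeta e^{j\tau}|^2}.
\]
\end{proof}

\section{Optimal length of negative imaginary expansions}\label{sec:main}

The first theorem gives the order of $N_G$ for all scalar stable NI systems of relative degree two.

\begin{theorem}\label{th:order}
Let $G$ be a scalar stable NI function of relative degree two that is not a finite sum of modes. Then
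\[
N_G(\eps)\asymp\eps^{-\theta}\log(1/\eps).
\]
\end{theorem}
\begin{proof}
(Upper bound) Put $\beta_0=\eps^{1/n_0}$ and $\beta_1=\eps^{1/n_\infty}$, and define $E$ by
\[
\hat E(w)=\eps w+\frac{\eps\beta_0^2w}{(1+\beta_0-w)^2}+\frac{\eps w}{(1+\beta_1+w)^2}.
\]
Omit the second term if $n_0=1$ and the third if $n_\infty=3$. Then $\|E\|_\infty\le3\eps$, and each $\beta_i$ that occurs is at least $\eps^\theta$. Let $h=h_*\eps^\theta$, where $h_*>0$ is a small constant. For small $h_*$ we have $e^{2h}\le1+\beta_i/2$ for these $\beta_i$, and $\hat G+\hat E$ is analytic and uniformly bounded on $|w|\le e^{2h}$.

We claim that $\varphi(\tau)=\im(\hat G+\hat E)(e^{h+j\tau})$ is nonnegative on $[0,\pi]$. The Taylor coefficients of $\hat G$ decay exponentially, so $\hat G$ contributes at least $\varphi_0/\sin\tau-Ch$ to $\varphi/\sin\tau$. For $w=Re^{j\tau}$ and $A>R$,
\[
\im\frac{w}{(A\mp w)^2}=\frac{R(A^2-R^2)\sin\tau}{|A\mp w|^4}.
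\]
Thus every term of $\hat E$ contributes nonnegatively to $\varphi/\sin\tau$. The first contributes at least $\eps$. The second contributes at least $\eps/(C\beta_0)\ge\eps^\theta/C$ when $\tau\le\beta_0$. The third contributes at least $\eps/(C\beta_1^3)\ge\eps^\theta/C$ when $\pi-\tau\le\beta_1$. If $\theta<1$, then \eqref{eq:phi0} gives
\[
\varphi_0(\tau)/\sin\tau\ge\tau^{n_0-1}(\pi-\tau)^{n_\infty-3}/C,
\]
which is at least $\eps^\theta/C$ at all remaining $\tau$. In every case $\varphi/\sin\tau\ge\eps^\theta/C-Ch$, with $C$ independent of small $h_*$. This proves the claim once $h_*$ is small enough.

By \eqref{eq:repr}, $\mathcal S[\varphi,h]=\hat G+\hat E$. For $|w|=1$, the integrand in \eqref{eq:S} is analytic and $O(1/h)$ on $|\im\tau|\le h/2$. Lemmas \ref{lem:trap} and \ref{lem:modes}, with $\psi(u)=u$, give a sum of $O(h^{-1}\log(1/\eps))$ modes within $\eps$ of $G+E$. It is within $4\eps$ of $G$, and replacing $\eps$ by $\eps/4$ proves the upper bound.

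(Lower bound) If $\theta=0$, use Lemma \ref{lem:log}. If $\theta>0$, an optimal approximant satisfies the hypotheses of Lemma \ref{lem:key}, by Lemma \ref{lem:budget} and the upper bound. Apply \eqref{eq:key} with one interval and use $\mu_1\le C\eps^\theta$.
\end{proof}

In the worst case $\theta=1$, the constant in Lemma \ref{lem:key} is attained.

\begin{theorem}\label{th:const}
Let $G$ be a scalar stable NI function of relative degree two whose lossless frequencies are $\omega_1,\dots,\omega_z$, with $z\ge1$. Put $K_l(x)=4x\omega_l/(x^2-\omega_l^2)^2$ and
\[
\kappa=\frac1{2\pi^2}\max_\sigma\left(\int_0^\infty\Big[\rho(x)\sum_l\sigma_lK_l(x)\Big]^{1/2}dx\right)^2,
\]
where $\sigma_l\ge0$ and $\sum_l\sigma_l=1$. Then $0<\kappa<\infty$ and
\[
N_G(\eps)=(\kappa+o(1))\,\eps^{-1}\log(1/\eps).
\]
\end{theorem}
\begin{proof}
Each $\rho K_l$ is continuous on $[0,\infty)$, is not identically zero, and is $O(x^{-6})$ at infinity. Hence $0<\kappa<\infty$.

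(Lower bound) Fix a maximizing $\sigma$ and sets $J_r$, $U_r$ as in Lemma \ref{lem:key}, and take an optimal approximant. A mode with a pole $p_i\in U_r$ has $\alpha_i=T_ic_i=4x_it_ih_i$. Averaging \eqref{eq:budget} over the $\omega_l$ with weights $\sigma_l$ gives $\sum_r\chi_r\mu_r\le\eps$, where
\[
\chi_r=\inf_{p\in U_r}\sum_l\frac{4\sigma_l\omega_l\im p}{|j\omega_l-p|^2|j\omega_l-\bar p|^2}.
\]
By \eqref{eq:key} and Cauchy--Schwarz,
\[
\liminf\frac{\eps N_G(\eps)}{\log(1/\eps)}\ge\frac1{2\pi^2}\Big(\sum_r\sqrt{\rho_r\chi_r}\,|J_r|\Big)^2.
\]
As $U_r$ shrinks to $jJ_r$, $\chi_r$ tends to $\min_{J_r}\sum_l\sigma_lK_l$. Now take short intervals that exhaust $(0,\infty)$ up to a null set. The right side tends to $\kappa$.

(Upper bound) Fix $\delta\in(0,1)$.

\emph{Step 1: choice of the damping.} With $x=\tan(\tau/2)$, the functions
\[
v_l(\tau)=\frac1{4\pi}(1+x^2)^2\rho(x)K_l(x)
\]
are continuous on $[0,\pi]$. Choose a convex combination $v$ of them that maximizes $\int_0^\pi\sqrt{\delta+v}\,d\tau$, and call the maximum $S_\delta$. Since $d\tau=2dx/(1+x^2)$, we have $S_\delta^2\to2\pi\kappa$ as $\delta\to0$. Differentiating in the direction $v_l-v$ gives
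\[
\int_0^\pi\frac{v_l}{\sqrt{\delta+v}}\le\int_0^\pi\frac{v}{\sqrt{\delta+v}}<S_\delta.
\]
Approximate $1/(S_\delta\sqrt{\delta+v})$ uniformly by a cosine polynomial $\eta>0$. We can thus arrange that
\begin{equation}\label{eq:eta}
\ell_l:=\int_0^\pi v_l\eta<1,\qquad A:=\int_0^\pi\frac1\eta\le S_\delta^2+\delta.
\end{equation}

\emph{Step 2: the first-order error.} Take $h=\eps\eta$ in \eqref{eq:S}. For a small fixed $\beta_*>0$, move the path to $\Gamma=[-\pi,\pi]-j\beta_*$. No singularity is crossed when $|w|\le1$, because $\re(j\tau+\eps\eta(\tau))>0$ between the two paths. On $\Gamma$ the denominator is bounded away from zero uniformly in $\eps$. Expanding in $\eps$ and using \eqref{eq:repr} gives, uniformly for $|w|\le1$,
\begin{gather*}
\mathcal S[\varphi_0,\eps\eta]=\hat G+\eps f+O(\eps^2),\\
f(w)=-\frac j\pi\int_\Gamma\frac{we^{j\tau}\varphi_0(\tau)\eta(\tau)}{(e^{j\tau}-w)^2}\,d\tau.
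\end{gather*}
The function $f$ is analytic on $|w|\le1$, has real coefficients, and vanishes at $0$.

Let $\tau_l=2\arctan\omega_l$. Since $\varphi_0$ vanishes to order at least two at $\tau_l$, the path can be moved back when $w=e^{j\tau_l}$. Pairing $\tau$ with $-\tau$ then gives
\begin{equation}\label{eq:f}
\begin{aligned}
\im f(e^{j\tau_l})&=\frac1{4\pi}\int_{-\pi}^\pi\frac{\varphi_0\eta\,d\tau}{\sin^2((\tau-\tau_l)/2)}\\
&=(1+\omega_l^2)\ell_l.
\end{aligned}
\end{equation}

\emph{Step 3: correction of the gains.} Choose $\xi>\max_l\ell_l$ and $\xi'>0$ with $\xi+2\xi'<1$. For $c>0$, put
\[
E(s)=\sum_l\frac{\xi c\,\omega_l}{s^2+cs+\omega_l^2}+\frac{\xi'c^2}{(s+c)^2}+\frac{\xi'}{(1+cs)^2}
\]
and $\varphi_1(\tau)=\im(\hat E-f)(e^{j\tau})$. The loss of $E$ at $\omega_l$ is at least $\xi$, so $\varphi_1(\tau_l)>0$ by \eqref{eq:f}. As $c\to0$, the norm of the sum over $l$ tends to $\xi$. The values of $\im\hat E(e^{j\tau})/\sin\tau$ at $0$ and $\pi$ are at least $\xi'/c$ and $\xi'/c^3$. We may therefore fix $c$ so small that $\|E\|_\infty<1$ and $\varphi_1/\sin\tau>0$ at $0$ and $\pi$.

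Now $\varphi_1/\sin\tau$ is continuous on $[0,\pi]$ and positive at every zero of $\varphi_0/\sin\tau$. So $\varphi=\varphi_0+\eps\varphi_1\ge0$ on $[0,\pi]$ for small $\eps$. The argument of Step 2 also gives $\mathcal S[\varphi_1,\eps\eta]=\hat E-f+O(\eps)$. Hence
\begin{equation}\label{eq:corr}
\mathcal S[\varphi,\eps\eta]=\hat G+\eps\hat E+O(\eps^2).
\end{equation}

\emph{Step 4: choice of the frequencies.} Let $\psi$ be the inverse of $\tau\mapsto(\pi/A)\int_0^\tau1/\eta$, so that $\psi'=(A/\pi)\eta(\psi)$. Put $\beta=(1-\delta)\pi\eps/A$. For real $u,u'$ with $|u'|\le\beta$, and $\tau=\psi(u+ju')$,
\[
j\tau+\eps\eta(\tau)=j\psi(u)+\Big(\eps-\frac{Au'}\pi\Big)\eta(\psi(u))+O(\eps^2).
\]
The real part is at least $\eps/C$. For $|w|=1$, the integrand of \eqref{eq:S} in the new variable is therefore analytic on this strip and bounded by $C/(\eps+|e^{j\psi(u)}-w|)$. Lemma \ref{lem:trap} applies with $M=O(\log(1/\eps))$. For
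\[
N=\left\lceil\frac{(1+\delta)\log(1/\eps)}{2\beta}\right\rceil
\]
the quadrature error is $o(\eps)$, uniformly in $w$. By Lemma \ref{lem:modes} and \eqref{eq:corr}, a sum $H$ of fewer than $N$ modes satisfies
\[
\|G-H\|_\infty\le\eps\|E\|_\infty+o(\eps)\le\eps
\]
for small $\eps$. By \eqref{eq:eta},
\[
\limsup\frac{\eps N_G(\eps)}{\log(1/\eps)}\le\frac{1+\delta}{1-\delta}\cdot\frac{S_\delta^2+\delta}{2\pi}.
\]
Let $\delta\to0$.
\end{proof}

\begin{remark}
Equivalently, under the hypotheses of Theorem \ref{th:const}, the infimum of the error over sums of $N$ modes is $(\kappa+o(1))(\log N)/N$ as $N\to\infty$.
\end{remark}

The last theorem shows that more general second-order terms cannot improve the worst-case order, and that no stable NI system has a worse one.

\begin{theorem}\label{th:matrix}
Let $G$ be a stable $m\times m$ NI transfer matrix. Then $M_G(\eps)=O(\eps^{-1}\log(1/\eps))$. If, for some real vector $v$, the function $v^TGv$ is nonconstant and has a lossless frequency, then $M_G(\eps)\asymp\eps^{-1}\log(1/\eps)$.
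\end{theorem}
\begin{proof}
(Upper bound) The NI inequality at $\omega\to0$ and $\omega\to\infty$ shows that $G(0)$ and $G(\infty)$ are symmetric. We use the transformation $F=-[G-G(0)]/s$, as in \cite{liu}, and put
\[
Z(s)=(1-s^2)F(s)+s[G(0)-G(\infty)].
\]
Then $Z$ is stable, $Z(1)$ is symmetric, and $Z+Z^*\ge0$ on the imaginary axis. For stable $Y$ with $Y(1)$ symmetric, define
\[
(\mathcal TY)(s)=\frac{s[Y(s)-sY(1)]}{s^2-1}.
\]
Direct calculation gives $\mathcal TZ=G-G(0)$ and $\|\mathcal TY\|_\infty\le2\|Y\|_\infty$. At $s=j\omega$ it also gives
\begin{equation}\label{eq:T}
j[\mathcal TY-(\mathcal TY)^*]=\frac{\omega}{1+\omega^2}(Y+Y^*).
\end{equation}

Regard $Z$ as a function of $w$. Let $R=e^{h_*\eps}$, and let $P(\tau)$ be the Hermitian part of $Z+\eps I$ at $w=Re^{j\tau}$. For a small constant $h_*$, we have $P\ge0$. Also, $P(-\tau)=\overline{P(\tau)}$, and $P$ is analytic and bounded on a fixed strip. Since $Z$ is Hermitian at $w=0$, Schwarz's formula gives
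\[
Z+\eps I=\frac1{2\pi}\int_{-\pi}^\pi\frac{Re^{j\tau}+w}{Re^{j\tau}-w}P(\tau)\,d\tau.
\]
Apply Lemma \ref{lem:trap} entrywise, with $\beta=h_*\eps/2$ and nodes $(k+\frac12)\pi/N$. Some $N=O(\eps^{-1}\log(1/\eps))$ gives error at most $\eps$ on $|w|=1$. Pair opposite nodes and split their coefficients into matrices of rank one. This gives at most $mN$ terms
\[
Y=K\frac{Re^{j\tau}+w}{Re^{j\tau}-w}+\bar K\frac{Re^{-j\tau}+w}{Re^{-j\tau}-w},
\]
with $K\ge0$ of rank one, whose sum is within $2\eps$ of $Z$.

Each $Y$ is real-rational and stable, and $Y+Y^*\ge0$ on the axis. Its values at $s=\pm1$, that is, at $w=0$ and $w=\infty$, are $\pm(K+\bar K)$. So $\mathcal TY$ has no poles at $\pm1$. It is proper and has only two poles, both simple with residues of rank one, so it has degree two. It is NI by \eqref{eq:T}. After $G(0)$ is added to one term, the sum of the $\mathcal TY$ is within $4\eps$ of $G$.

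(Lower bound) Normalize $v$ and let $H$ be an optimal approximant. Then $v^THv$ is a sum \eqref{eq:sum} of at most $M_G(\eps)$ NI terms, and it is within $\eps$ of $v^TGv$. Apply Lemmas \ref{lem:budget} and \ref{lem:key} to $v^TGv$, for which $\theta=1$.
\end{proof}

\begin{example}
A unit mass is tied to a wall by a unit spring and a damper $d$. A second unit mass is attached to the first by a unit spring. The response from force to position at the first mass is
\[
G(s)=\frac{s^2+1}{s^4+ds^3+3s^2+ds+1}.
\]
For $d=0$ it is lossless, and its expansion has two terms. For every $d>0$ it is stable with $\rho(\omega)=d\omega|G(j\omega)|^2$, so $\omega_1=1$ is its only lossless frequency. Theorem \ref{th:const} and the substitution $u=x-1/x$ give
\[
\kappa=\frac{2d}{\pi^2}\left(\int_{-\infty}^\infty\frac{du}{\sqrt{(u^2+4)[(u^2-1)^2+d^2u^2]}}\right)^2.
\]
Numerically, $\kappa\approx0.6$ for $d=1$. By Theorem \ref{th:matrix}, the order $\eps^{-1}\log(1/\eps)$ persists with arbitrary stable NI terms of degree at most two.
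\end{example}

\begin{example}
Consider a chain of $n\ge2$ unit masses joined by unit springs, with the actuator and sensor at the first mass. The last mass is tied to a wall by a unit spring and a unit damper. The transfer function to the last mass is $1/q(s)$, with $q$ Hurwitz of degree $2n$, so $\rho(\omega)=\omega/|q(j\omega)|^2$. Thus $n_0=1$ and $n_\infty=4n-1$, whereas a finite sum of modes has $n_\infty=3$. Theorem \ref{th:order} gives
\[
N_G(\eps)\asymp\eps^{-(4n-4)/(4n-1)}\log(1/\eps).
\]
Two masses give the exponent $4/7$, although the loss is positive at every positive frequency.
\end{example}

\begin{example}
Let $q=s^2+s+1$ and $G=1/q+1/(4q^2)$. On the imaginary axis, $|q|\ge\sqrt3/2$ and $|\im q^{-2}|\le2|\omega|/|q|^3$. Hence $\rho\asymp\omega/|q|^2$ on $(0,\infty)$, so $G$ is NI with $\theta=0$. It has a double nonreal pole, so it is not a finite sum of modes. Therefore $N_G(\eps)\asymp\log(1/\eps)$.
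\end{example}

\section{Conclusions}\label{sec:conc}

This paper has determined the cost of extending the lossless partial-fraction expansion to systems with loss. For scalar stable NI systems of relative degree two, the exact order of the number of modes has been found, together with the leading constant when there is a lossless frequency. For stable NI transfer matrices and general NI terms of degree at most two, the worst-case order has been shown to be $\eps^{-1}\log(1/\eps)$. The leading constants for $\theta<1$ and a full classification of individual transfer matrices have not been obtained here.

\end{document}
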